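\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{A Short Analysis of the Combined Algorithm\\ for Determinants in Commutative Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Dodgson's algorithm, the one-pass algorithm and Malaschonok's combined
algorithm are derived from one identity between linear forms, for matrices
whose proper corner minors are neither zero nor zero divisors. One difference
formula then shows that, among these algorithms, changing method halfway takes
the fewest ring operations. The same choice is asymptotically optimal in
Malaschonok's cost models for polynomials in a fixed number of variables.
\end{abstract}

\section{Introduction}

A determinant can be computed without leaving the ring of its entries if the
elimination is arranged so that every division is exact. One such method goes
back to Dodgson \cite{Dod}; its modern form is found in Edmonds \cite{Edm} and
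Bareiss \cite{Bar}. A second is Malaschonok's one-pass method \cite{Mal91}.
In \cite{Mal95} Malaschonok proposed to begin with the one-pass method and to
change to Dodgson's at step $r$. His main result is that, for a matrix of order
$n$, the best algorithm of this family has $r$ close to $n/2$. We give a short,
self-contained proof.

The recurrences are stated in \cite{Mal95} without proof. Dodgson's recurrence
is usually deduced from Sylvester's identity \cite{Bar}, for which see
\cite{BS,AAM}, and the one-pass recurrence from a second identity. The closest
treatment of both that we know is \cite[Section 3]{Mal97}. It proves block
versions of the two identities separately, each by building an auxiliary matrix
of cofactors and taking the determinant of a product. Here both are read off
from one identity, which needs only row expansion and the adjugate. For the
costs, \cite{Mal95} first sums over all steps and then states the optimum. We
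compare two neighbouring algorithms, so that all but two steps cancel and the
optimum is found without summation.

The identity itself is classical: it is the Desnanot--Jacobi identity with an
indeterminate last row. We prove it by the uniqueness argument familiar from
Neville--Aitken interpolation. Over a field, the idea of updating a set of
vectors orthogonal to the first $k$ rows is Purcell's \cite{Pur}. The
algorithms, cost models and operation counts are those of \cite{Mal95}.

Let $A=(a_{ij})$ be a matrix of order $n\ge4$, with rows $a_1,\dots,a_n$, over
a commutative ring $\mathbf R$ with unit in which exact divisions can be
performed. Write $\delta^k$ for the upper left corner minor of order $k$, and
$\delta^k_{qj}$ for this minor with column $q$ replaced by column $j$ of $A$.
Write $a^{k+1}_{ij}$ for the minor in rows $1,\dots,k,i$ and columns
$1,\dots,k,j$. Thus $a^k_{kj}=\delta^k_{kj}$ and $a^k_{kk}=\delta^k$.

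The times for multiplying, dividing and adding or subtracting operands of
orders $i$ and $j$ are $M_{ij}$, $D_{ij}$ and $A_{ij}$. A product of minors of
orders $i$ and $j$ counts as an operand of order $i+j$. Section 4 defines the
algorithms $C_r$, $1\le r\le n-1$, of which $C_1$ is Dodgson's and $C_{n-1}$ is
the one-pass algorithm. Let $T(r)$ be the time of $C_r$, and put
$r_0=\lceil n/2\rceil$, so that $1<r_0<n-1$.

\medskip\noindent\textbf{Theorem.} {\itshape Suppose that none of
$\delta^1,\dots,\delta^{n-2}$ is zero or a zero divisor.
\begin{enumerate}
\item Every $C_r$ computes $\det A$ with exact divisions, in the time
\eqref{time}.

\item The numbers of additions and subtractions, multiplications and divisions
in $C_r$ are
\begin{align*}
N_a(r)&=(2n^3-3n^2+n)/6,\\
N_m(r)&=(4n^3-4n-4r^3+9r^2n-6rn^2-3rn+4r)/6,\\
N_d(r)&=(2n^3-3n^2-5n+12-4r^3+9r^2n\\
      &\qquad{}-3r^2-6rn^2+3rn+r)/6\qquad(r\ge2),
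\end{align*}
and $N_d(1)=(2n^3-9n^2+13n-6)/6$. The choice $r=r_0$ minimizes both $N_m$ and
$N_d$, and is the only minimizer of $\alpha N_m+\beta N_d$ for any
$\alpha,\beta>0$.

\item Take the cost model \eqref{real} for $\mathbb R[x_1,\dots,x_s]$, with
$s\ge1$ fixed. For all sufficiently large $n$ we have $T(r_0)<T(1)<T(n-1)$, and
every minimizer of $T$ lies within $1/2$ of $(n+s)/2$. As $n\to\infty$,
\[
\frac{T(r_0)}{\min_r T(r)}\to1,\qquad \frac{T(n-1)}{T(1)}\to\frac{2s+1}{2}.
\]

\item In the cost model \eqref{int} for $\mathbb Z[x_1,\dots,x_s]$, assertion 3
holds with $s+1$ in place of $s$.

\item In the modular model of Section 8, where the hypothesis on the corner
minors is made for every modular image, $r_0$ is the only optimal choice.
\end{enumerate}}

One secondary formula of \cite{Mal95} has to be corrected. The optimum in
assertion 3 is given there as $n/2-3s/2+2+O(n^{-1})$. Its leading term is right,
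but assertion 3 shows that its constant term is wrong for $s\ge2$. The same
correction applies in assertion 4. A few misprints are noted where they occur.

\section{Dodgson's algorithm}

Let $y=(y_1,\dots,y_n)$ be a row of indeterminates. For $1\le k<j\le n$, let
$f^k_j(y)$ be the determinant formed from the rows $a_1,\dots,a_k,y$ and the
columns $1,\dots,k,j$. This linear form vanishes at $a_1,\dots,a_k$, and
$f^k_j(a_i)=a^{k+1}_{ij}$ for $i>k$. Expansion along the last row gives
\begin{equation}\label{form}
f^k_j(y)=\delta^k y_j-\sum_{q=1}^k\delta^k_{qj}\,y_q .
\end{equation}
Here the cofactor of $y_q$ has sign $(-1)^{k+1+q}$, and moving column $j$ to
position $q$ contributes $(-1)^{k-q}$.

\medskip\noindent\textbf{Lemma.} {\itshape For $k\ge1$ and $k+2\le j\le n$,}
\begin{equation}\label{key}
\delta^k f^{k+1}_j=\delta^{k+1}f^k_j-\delta^{k+1}_{k+1,j}\,f^k_{k+1}.
\end{equation}

\noindent\textit{Proof.} By \eqref{form}, both sides have coefficient
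$\delta^k\delta^{k+1}$ at $y_j$ and coefficient $-\delta^k\delta^{k+1}_{k+1,j}$
at $y_{k+1}$. Their difference is therefore a form $c_1y_1+\dots+c_ky_k$. It
vanishes at $a_1,\dots,a_k$, so $Bc=0$, where $B$ is the corner block of $A$ of
order $k$. Multiplying by the adjugate of $B$ gives $\delta^kc=0$, whence $c=0$.
\hfill$\square$

\medskip
Dodgson's algorithm works with the \emph{values} of these forms. Step 1 computes
$a^2_{ij}=f^1_j(a_i)$ for $i,j>1$ by \eqref{form}. Step $k$, for
$2\le k\le n-1$, computes
\begin{equation}\label{dod}
a^{k+1}_{ij}=\bigl(a^k_{kk}a^k_{ij}-a^k_{kj}a^k_{ik}\bigr)/\delta^{k-1},
\qquad i,j>k.
\end{equation}
This is \eqref{key}, with $k-1$ in place of $k$, evaluated at $y=a_i$. The last
step gives $a^n_{nn}=\det A$.

\section{One-pass algorithm}

The one-pass algorithm works with the \emph{coefficients} of the same forms.
Before step $k$ it knows the coefficients of $f^k_j$ for all $j>k$. For $k=1$
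they are, up to sign, the entries of $a_1$. Step $k$, for $1\le k\le n-1$, first
uses \eqref{form} to compute
\[
\delta^{k+1}_{k+1,j}=f^k_j(a_{k+1}),\qquad j>k,
\]
where $j=k+1$ gives $\delta^{k+1}$. It then computes
\begin{equation}\label{one}
\delta^{k+1}_{qj}=\bigl(\delta^{k+1}\delta^k_{qj}
-\delta^{k+1}_{k+1,j}\,\delta^k_{q,k+1}\bigr)/\delta^k,
\qquad q\le k,\quad j>k+1.
\end{equation}
This is the comparison of the coefficients of $y_q$ in \eqref{key}. In step 1
the division is avoided by using
$\delta^2_{1j}=a_{1j}a_{22}-a_{2j}a_{12}$ instead. All the forms $f^{k+1}_j$ are
now known, and the last step gives $\delta^n=\det A$.

\section{Combined algorithm}

From the coefficients of a form one can pass to its values at any time. The
algorithm $C_r$ performs steps $1,\dots,r-1$ of the one-pass algorithm. Its step
$r$ computes
\[
a^{r+1}_{ij}=f^r_j(a_i),\qquad i,j>r,
\]
by \eqref{form}. These minors and $\delta^r$ are the data needed for steps
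$r+1,\dots,n-1$ of Dodgson's algorithm, with which $C_r$ ends.\footnote{In the
corresponding displays of the arXiv version of \cite{Mal95}, read $a_{k+1,j}$
for $a_{k+1,k+1}$, $a_{ij}$ for $a_{i,r+1}$, and $k=r+1$ for $k=r+2$.}
Hence $C_r$ computes $\det A$, and every division is exact by \eqref{key}.

One use of \eqref{form}, \eqref{one} or \eqref{dod} takes the time,
respectively,
\begin{align*}
E_k&=(k+1)M_{k,1}+kA_{k+1,k+1},\\
U_k&=2M_{k,k+1}+A_{2k+1,2k+1}+D_{2k+1,k},\\
V_k&=2M_{k,k}+A_{2k,2k}+D_{2k,k-1},
\end{align*}
except that $U_1=E_1$. Therefore
\begin{equation}\label{time}
\begin{split}
T(r)={}&\sum_{k=1}^{r-1}\bigl((n-k)E_k+k(n-k-1)U_k\bigr)\\
&+(n-r)^2E_r+\sum_{k=r+1}^{n-1}(n-k)^2V_k ,
\end{split}
\end{equation}
which proves assertion 1.

Let $1\le r\le n-2$ and put $m=n-r-1>0$. The algorithms $C_r$ and $C_{r+1}$
differ only in steps $r$ and $r+1$. These two steps cost
$(m+1)^2E_r+m^2V_{r+1}$ in $C_r$, and $(m+1)E_r+rmU_r+m^2E_{r+1}$ in $C_{r+1}$.
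Subtracting, we get
\begin{equation}\label{diff}
T(r+1)-T(r)=m\,(P_r-mQ_r),
\end{equation}
where
\[
P_r=rU_r-E_r,\qquad Q_r=V_{r+1}+E_r-E_{r+1}.
\]

\section{Evaluation of the number of ring operations}

To count the operations of one kind, give them time 1 and the others time 0.
Formula \eqref{diff} becomes the last column of the following table.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $E_k$ & $U_k,\ V_k$ & $P_r$ & $Q_r$ & $N(r+1)-N(r)$\\
\hline
$N_a$ & $k$   & $1$ & $0$   & $0$ & $0$\\
$N_m$ & $k+1$ & $2$ & $r-1$ & $1$ & $m(2r-n)$\\
$N_d$ & $0$   & $1$ & $r$   & $1$ & $m(2r-n+1)$\\
\hline
\end{tabular}
\end{center}
The one exception is that $U_1=0$ for divisions, so
$N_d(2)-N_d(1)=-(n-2)^2$.

If $r<r_0$, then $2r\le n-1$, and passing from $r$ to $r+1$ lowers $N_m$ without
raising $N_d$. If $r\ge r_0$, then $2r\ge n$, and it raises $N_d$ without
lowering $N_m$. This proves the optimality claims of assertion 2.

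For $r=1$, formula \eqref{time} gives
\[
N_a(1)=\sum_{i=1}^{n-1}i^2,\qquad N_m(1)=2N_a(1),\qquad
N_d(1)=\sum_{i=1}^{n-2}i^2 .
\]
Adding the differences, we have $N_a(r)=N_a(1)$ and
\begin{align*}
N_m(r)&=N_m(1)+\sum_{k=1}^{r-1}(n-k-1)(2k-n),\\
N_d(r)&=N_d(1)-(n-2)+\sum_{k=1}^{r-1}(n-k-1)(2k-n+1)\qquad(r\ge2).
\end{align*}
The formulas for $\sum k$ and $\sum k^2$ turn these into the cubics of
assertion 2. With $v=2r_0-n$, their values for the three algorithms are as
follows.\footnote{Thus $v=0$ for even $n$ and $v=1$ for odd $n$. The two
parities are interchanged in \cite{Mal95}.}
\begin{center}\small
\begin{tabular}{|c|c|c|}
\hline
$r$ & $24N_m$ & $24N_d$\\
\hline
$1$   & $16n^3-24n^2+8n$ & $8n^3-36n^2+52n-24$\\
$n-1$ & $12n^3-12n^2$ & $4n^3-12n^2-16n+48$\\
$r_0$ & $11n^3-6n^2-(8+3v)n+6v$ & $3n^3-9n^2-(18-3v)n+48-3v$\\
\hline
\end{tabular}
\end{center}
Up to $O(n^2)$, the totals $N_m+N_d$ are $n^3$, $2n^3/3$ and $7n^3/12$.

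\section{Evaluation in the ring $\mathbb R[x_1,\dots,x_s]$}

Let the entries have degree $p$ in each variable, with coefficients of one
computer word. A minor of order $i$ then has about $(ip)^s$ coefficients, and
the cost model of \cite{Mal95} for classical polynomial arithmetic is
\begin{equation}\label{real}
A_{ij}=0,\qquad M_{ij}=i^sj^sp^{2s},\qquad D_{ij}=(i-j)^sj^sp^{2s}.
\end{equation}
Take $p^{2s}$ as the unit of time. Apart from $U_1=2$, we have
\[
E_k=(k+1)k^s,\qquad U_k=3k^s(k+1)^s,\qquad V_k=2k^{2s}+(k^2-1)^s .
\]
All implied constants below depend only on $s$.

\medskip\noindent\textit{Comparison of the algorithms.}
Both $U_k$ and $V_k$ equal $3k^{2s}+O(k^{2s-1})$. The terms of \eqref{time}
containing $E$ total $O(n^{s+3})$, and $s+3\le 2s+2$. Replacing the other two
sums by integrals gives, uniformly in $r$,
\[
T(r)=3n^{2s+3}F(r/n)+O(n^{2s+2}),
\]
\[
F(t)=\int_0^t u^{2s+1}(1-u)\,du+\int_t^1u^{2s}(1-u)^2\,du .
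\]
Since $F'(t)=t^{2s}(1-t)(2t-1)$, the positive function $F$ has its only minimum
on $[0,1]$ at $t=1/2$. Also
\[
F(0)=\frac{2}{(2s+1)(2s+2)(2s+3)},\qquad F(1)=\frac{1}{(2s+2)(2s+3)} .
\]
Thus $F(1/2)<F(0)<F(1)=\frac{2s+1}{2}F(0)$. This proves the inequalities and
both limits in assertion 3.

\medskip\noindent\textit{Position of the optimum.}
We have $Q_r>0$, because $E_{r+1}\le2(r+1)^{2s}\le V_{r+1}$. Define
$\varepsilon_r$, which does not depend on $n$, by
$P_r/Q_r=r-s+\varepsilon_r$. For $s\ge2$,
\[
P_r=3r^{2s+1}\bigl(1+s/r+O(r^{-2})\bigr),\qquad
Q_r=3r^{2s}\bigl(1+2s/r+O(r^{-2})\bigr),
\]
so $\varepsilon_r=O(1/r)$. For $s=1$ and $r\ge2$ we have $P_r=r(r+1)(3r-1)$ and
$Q_r=r(3r+4)$, so $\varepsilon_r=(r+3)/(3r+4)$. In both cases
$|\varepsilon_r|<1$ for all but finitely many $r$.

By \eqref{diff}, the difference $T(r+1)-T(r)$ has the sign of
\[
(2r+1-n-s)+\varepsilon_r .
\]
For large $n$ this is negative at each of the finitely many exceptional $r$. At
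every other $r$ it has the sign of the integer $2r+1-n-s$, unless that integer
is zero. So, for large $n$, the time $T$ strictly decreases up to
$r=\lfloor(n+s)/2\rfloor$ and strictly increases from $r=\lceil(n+s)/2\rceil$
on. Assertion 3 is proved.

The condition that $n$ be large cannot be dropped. For $n=4$ and $s=3$ we get
$T(3)-T(2)=P_2-Q_2=1272-1886<0$, so the one-pass algorithm is faster than
$C_{r_0}$.

\section{Evaluation in the ring $\mathbb Z[x_1,\dots,x_s]$,\\ standard case}

Now let each coefficient of an entry be an integer of $l$ words. In the model of
\cite{Mal95} the coefficients of a minor of order $i$ have $il$ words, and
\begin{equation}\label{int}
A_{ij}=0,\quad M_{ij}=i^{s+1}j^{s+1}l^2p^{2s},\quad
D_{ij}=(i-j)^{s+1}j^{s+1}l^2p^{2s}.
\end{equation}
Up to the unit of time, this is \eqref{real} with $s+1$ in place of $s$.
Assertion 4 follows.

\section{Evaluation in the ring $\mathbb Z[x_1,\dots,x_s]$,\\ modular case}

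In the modular model the determinant is recovered from $\mu$ images of $A$ over
prime fields, each assumed to satisfy the hypothesis on the corner minors. As in
\cite{Mal95}, additions, reduction and reconstruction are not counted. The
number $\mu$ is fixed by bounds on the degrees and coefficients of $\det A$, so
it does not depend on $r$, and we do not need its value.

If a modular multiplication takes time $\alpha>0$ and a modular division takes
time $\beta>0$, the total time is
\[
\mu\bigl(\alpha N_m(r)+\beta N_d(r)\bigr).
\]
Assertion 5 therefore follows from assertion 2, and the theorem is proved. By
the second table of Section 5, the leading terms for $r=1$, $n-1$ and $r_0$
are\footnote{The common factor is printed as $\mu n^3/3$ in \cite{Mal95}; this
does not affect the ratios.}
\[
(16\alpha+8\beta)\nu,\qquad(12\alpha+4\beta)\nu,\qquad(11\alpha+3\beta)\nu,
\qquad\nu=\mu n^3/24 .
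\]

\section{Conclusion}

The two older algorithms apply the same recurrence \eqref{key}. For each new
form, the one-pass algorithm updates $k$ coefficients and Dodgson's algorithm
updates $n-k-1$ values, which explains why it pays to change method halfway.
Within this family, $r=\lceil n/2\rceil$ is exactly optimal for ring operations
and in the modular model, and asymptotically optimal in the two non-modular
polynomial models with $s$ fixed.

\end{document}
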